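\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ev}{\operatorname{ev}}

\title{Sharp rates and noise thresholds in the effective reduction\\ of nonlocal Zakai equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear stochastic equation on $\R^d$ with $\e$-periodic coefficients and multiplicative noise driven by one Brownian motion. The operator is either a uniformly elliptic diffusion with an integrable jump kernel of finite variance ($\alpha=2$), or a stable-like operator of order $\alpha\in(1,2)$. Its leading coefficient and its drift are of class $C^2$. Lin, Duan and Yang studied convergence in law for $d=1$ and noise of fixed amplitude. We let the oscillating part of the noise have amplitude $\kappa\ge1$ and put $\eta=\kappa^2\e^{\alpha/2}$. If this part and the initial datum are nonzero, the effective equation is valid in mean square if and only if $\eta\to0$. For bounded $\eta$, the error has the exact order of $\eta$ plus the noise-free homogenization error. If $\eta$ has a positive finite limit, a second, independent Brownian motion enters the effective equation. For amplitudes up to order $\e^{-\alpha/2}$, the solution divided by the periodic solution still converges in a moving frame. For bounded $\eta$ we also obtain a rate of convergence for the nonlinear filter.
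\end{abstract}

\section{Introduction}

In data assimilation one estimates a hidden signal from noisy observations. The unnormalized conditional density of the signal solves the Zakai equation \cite{BC}. If the signal moves in a rapidly oscillating medium, one would like to replace this equation by a simpler one. For periodic diffusions this was done by Bensoussan and Blankenship \cite{BB} and Ichihara \cite{I}. Imkeller et al.\ \cite{INPY} obtained a rate for the filter of a slow--fast diffusion, and Cerrai and Freidlin \cite{CF} averaged multiplicative noise under fast diffusion in a bounded domain. Signals with jumps lead to nonlocal equations. Lin, Duan and Yang \cite{LDY} treated two classes of them, with integrable and with stable jump kernels. Their theorems assert convergence in law, in dimension one, for a centered drift and a smooth noise coefficient of fixed size.

Much more is known without noise. Qualitative results for periodic nonlocal operators are due to Piatnitski and Zhizhina \cite{PZ}, Huang et al.\ \cite{HDS} and Chen et al.\ \cite{CCKW}, among others. Rates have since been proved by Piatnitski et al.\ \cite{PSSZ1,PSSZ2}, Chen et al.\ \cite{CCKW2} and Kim et al.\ \cite{KNW}. For convolution operators with bounded coefficients that are random in time, stochastic equations arise as limits and as fluctuations; see Kleptsyna et al.\ \cite{KPP} and the work cited there.

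These results do not give the error caused by an oscillating white-in-time noise, or the size of noise that the reduction tolerates. We answer both questions for both classes of \cite{LDY}. The dimension is arbitrary, the drift need not be centered, and the noise coefficient is only bounded and measurable. The leading coefficient and the drift are $C^2$. Let $\kappa\geq1$ be the amplitude of the oscillating part of the noise. Theorem \ref{t1} shows that this part causes an error of exact order $\kappa^2\e^{\alpha/2}$, as long as this quantity is bounded. It identifies $\kappa\asymp\e^{-\alpha/4}$ as the threshold for the reduction and gives the limit at the threshold. Theorem \ref{t2} gives a normalized limit up to $\kappa\asymp\e^{-\alpha/2}$, where noise and diffusion are equally strong inside a cell. In the setting of \cite{LDY} we obtain strong convergence, uniformly in time, and we correct the effective drift stated there for stable kernels (Corollary \ref{cor}).

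Several ideas come from earlier work. The use of the Bloch decomposition follows Birman and Suslina \cite{BS} and \cite{PSSZ1,PSSZ2}, and we claim no novelty for the noise-free estimates. The creation of a new noise by fast Ornstein--Uhlenbeck modes is familiar from amplitude equations \cite{BHP}. Theorem \ref{t2} is closest to the annealed central limit theorem of Gu and Komorowski \cite{GK2} for a Brownian polymer on a cylinder. From Sinai \cite{S} and \cite{GK1,GK2} we take the use of random two-sided kernel bounds, and from \cite{GK2} the conditional independence of windings. Expanding a twisted random cocycle is the idea behind the spectral method of \cite{DFGV}.

Section \ref{s2} states the results and Section \ref{s3} explains them on an example. Sections \ref{s4} and \ref{s5} contain the proofs, and Section \ref{s6} treats the filter. Three auxiliary lemmas are proved in the appendices.

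\section{Statements of Main Results}\label{s2}

Functions on $\T=\R^d/\mathbb Z^d$ are regarded as periodic functions on $\R^d$. We write $D=-i\nabla$ and $\tau=\e^\alpha$.

\subsection{Problem Statement}

Let $L$ be one of the following operators.

\smallskip\noindent\textbf{Case I (integrable jump kernel, $\alpha=2$):}
\[Lu(y)=a(y):\nabla^2u(y)+b(y)\cdot\nabla u(y)+\int_{\R^d}\big(u(y+z)-u(y)\big)J(y,z)\,dz.\]
\textbf{Case II (non-integrable jump kernel, $1<\alpha<2$):}
\[Lu(y)=-\delta(y)(-\Delta)^{\alpha/2}u(y)+b(y)\cdot\nabla u(y).\]
Put $L^\e u(x)=\e^{-\alpha}\big(L[u(\e\,\cdot)]\big)(x/\e)$. With a real Brownian motion $W$, the \textbf{heterogeneous system} is the It\^o equation
\begin{equation}\label{het}
du^\e=\big(L^\e+f(x/\e)\big)u^\e\,dt+\sigma_\e(x/\e)\,u^\e\,dW_t,\qquad u^\e(0)=u_0\in L^2(\R^d).
\end{equation}

Let $m$ be the invariant probability density of $L$ on $\T$. Write $m^\e=m(\cdot/\e)$, $\av g=\int_\T gm\,dy$ and $\bar f=\av f$. Set $b_*=b+\int zJ(\cdot,z)\,dz$ in Case I, $b_*=b$ in Case II, and $\bar b=\av{b_*}$. The corrector $\chi:\T\to\R^d$ solves $L\chi=\bar b-b_*$ with $\av\chi=0$. With $\chi_\xi=\xi\cdot\chi$, the effective symbol in Case I is
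\[
q(\xi)=\Big\langle a(\xi+\nabla\chi_\xi)\cdot(\xi+\nabla\chi_\xi)+\frac12\int\big(\xi\cdot z+\chi_\xi(\cdot+z)-\chi_\xi\big)^2J(\cdot,z)\,dz\Big\rangle ,
\]
and in Case II it is $q(\xi)=\av\delta|\xi|^\alpha$. Let
\[P_t=e^{-tq(D)},\qquad P^\e_tu(x)=(P_tu)(x+\e^{1-\alpha}\bar bt).\]
In Theorem \ref{t1} the noise coefficient is
\begin{equation}\label{noise}
\sigma_\e=\bar\sigma+\kappa h,\qquad \bar\sigma\in\R,\quad\av h=0,\quad\kappa=\kappa_\e\ge1 .
\end{equation}
A coefficient independent of $\e$ corresponds to $\kappa=1$. The \textbf{effective system} is
\begin{equation}\label{eff}
d\bar u=\big(-q(D)+\e^{1-\alpha}\bar b\cdot\nabla+\bar f\big)\bar u\,dt+\bar\sigma\bar u\,dW_t,\qquad\bar u(0)=u_0 .
\end{equation}
Its solution is $\bar u(t)=\cE^0(t)P^\e_tu_0$, where $\cE^0(t)=\exp(\bar\sigma W_t+(\bar f-\bar\sigma^2/2)t)$. It does not depend on $\e$ if $\bar b=0$.

\subsection{Function Spaces and Assumptions}

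The following assumptions hold throughout. All coefficients are real.
\begin{enumerate}
\item[(i)] $a,b,\delta\in C^2(\T)$, the matrix $a$ is symmetric and positive definite, and $\delta>0$.
\item[(ii)] $J$ is measurable and periodic in $y$, and $0\le J(y,z)\le J_0(z)$ with $\int(1+|z|^2)J_0\,dz<\infty$.
\item[(iii)] $f,h,\sigma_\e\in L^\infty(\T)$.
\end{enumerate}
Then \eqref{het} has a unique mild solution. We write $\|\cdot\|$ for the $L^2$ norm on $\R^d$ or $\T$ and for the operator norm, and $\|X\|_p=(\E\|X\|^p)^{1/p}$. The noise-free rate is
\[
r(s)=s+\int|z|^2\min(1,s|z|)J_0(z)\,dz\quad\text{(Case I)},\qquad r(s)=s^{2-\alpha}\quad\text{(Case II)}.
\]
It is nondecreasing, $r(0+)=0$, $r(s)\ge\min(s,1)$, and $r(s)/s$ is nonincreasing.

Let $\mathcal K=[-\pi,\pi]^d$. The Bloch decomposition of $u\in L^2(\R^d)$ is
\begin{equation}\label{bloch}
u(x)=\int_{\mathcal K}e^{ik\cdot x/\e}u_k(x/\e)\,dk,\qquad\|u\|^2=(2\pi\e)^d\int_{\mathcal K}\|u_k\|^2dk,
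\end{equation}
where $u_k(y)=(2\pi\e)^{-d}\sum_n\hat u((k+2\pi n)/\e)e^{2\pi in\cdot y}$. We call $u$ band-limited if $\hat u$ has compact support. In that case, for small $\e$, each $u_k$ is a constant, which vanishes unless $k=\e\xi$ with $\xi\in\operatorname{supp}\hat u$. Put $L_k=e^{-ik\cdot y}Le^{ik\cdot y}$ and $S_k(t)=e^{tL_k}$ on $L^2(\T)$. The fibers $v=u^\e_k$ solve
\begin{equation}\label{fib}
dv=(\tau^{-1}L_k+f)v\,dt+\sigma_\e v\,dW_t .
\end{equation}

\subsection{Main Results}

For the noise \eqref{noise} define
\[
\eta=\kappa^2\e^{\alpha/2},\qquad c_h(s)=\av{h\,S_0(s)h},\qquad\vartheta=\Big(\int_0^\infty c_h(s)^2ds\Big)^{1/2}.
\]
Since $c_h$ is continuous and $c_h(0)=\av{h^2}$, we have $\vartheta>0$ when $h\ne0$. Define scalar processes $\zeta$ and $\cE^\e$ by
\[
\zeta(t)=\kappa^2\int_0^tc_h\Big(\frac{t-s}\tau\Big)dW_s,\qquad d\cE^\e=\bar f\cE^\e dt+(\bar\sigma+\zeta)\cE^\e dW_t,\quad\cE^\e(0)=1 .
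\]
Let $d_\e(t)=\|e^{tL^\e}u_0-P^\e_tu_0\|$ be the noise-free error.

\begin{theorem}[Sharp rate and threshold]\label{t1}
Let $\sigma_\e$ be given by \eqref{noise}.
\begin{enumerate}
\item[(a)] Suppose that $\eta$ is bounded. For $p\ge2$ and $T>0$ there is $C$ such that, for small $\e$ and all $u_0$,
\[\sup_{0\le t\le T}\big\|u^\e(t)-\cE^\e(t)\,e^{tL^\e}u_0\big\|_p\le C\kappa\e^{\alpha/2}\|u_0\| .\]
\item[(b)] Fix $t>0$, $h\neq0$ and $u_0\ne0$. For any choice of $\kappa_\e\ge1$,
\begin{equation}\label{low}
\liminf_{\e\to0}\eta^{-1}\|u^\e(t)-\bar u(t)\|_2\ge\vartheta\sqrt t\,e^{\bar ft}\|P_tu_0\|>0 .
\end{equation}
If $\eta$ is bounded, there are $c,C>0$ such that for small $\e$
\begin{equation}\label{two}
c\,(\eta+d_\e(t))\le\|u^\e(t)-\bar u(t)\|_2\le C\,(\eta+d_\e(t)).
\end{equation}
In particular, the error tends to zero if and only if $\kappa=o(\e^{-\alpha/4})$.
\item[(c)] Suppose that $\eta\to\eta_*\in[0,\infty)$. Then $u^\e(t,\cdot-\e^{1-\alpha}\bar bt)$ converges to the solution of
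\[du=(-q(D)+\bar f)u\,dt+\bar\sigma u\,dW_t+\eta_*\vartheta\,u\,dB_t,\qquad u(0)=u_0,\]
where $B$ is a Brownian motion independent of $W$. If $\eta_*=0$ and $\kappa\to\infty$, then $\eta^{-1}(u^\e(t)-\cE^0(t)e^{tL^\e}u_0)$, in the same frame, converges to $\vartheta B_tu(t)$. Both limits hold jointly with $W$, for finite-dimensional distributions with values in $L^2(\R^d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma \ref{l1} below, $d_\e(t)=O(r(\e))$ for $u_0\in H^1$. For such data and $\kappa=1$, the error in (b) has exact order $\e$ in Case I if $J_0$ has a third moment. In Case II it has exact order $\e^{\alpha/2}$ if $\alpha\le4/3$, and is $O(\e^{2-\alpha})$ otherwise.
\end{remark}

\begin{corollary}[Noise of fixed size]\label{cor}
Let $\kappa=1$ and $\bar b=0$. Then $\E\sup_{t\le T}\|u^\e(t)-\bar u(t)\|^p\to0$ for all $p\ge2$. In Case II this remains true if $g(x/\e)\cdot\nabla$, with $g\in C^2(\T;\R^d)$, is added to $L^\e$ and $\bar g\cdot\nabla$ is added to the operator in \eqref{eff}, where
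\[\bar g=\av{g+(g\cdot\nabla)\chi}.\]
\end{corollary}

\begin{remark}
For $d=1$ this implies the convergences in \cite[Theorems 1 and 2]{LDY}, with one correction. The drift in Theorem 2 there is $\av g$. The term $\av{g\chi'}$ has to be added, as in the deterministic result \cite{HDS}. It is nonzero for suitable $g$ whenever $b\ne0$.
\end{remark}

For stronger noise we divide by $\Phi^\e$, the positive $\e$-periodic solution of \eqref{het} with initial value $1$.

\begin{theorem}[Reduction beyond the threshold]\label{t2}
Suppose that $\e^{\alpha/2}\sigma_\e\to H$ in $L^\infty(\T)$. There are deterministic vectors $\bar b_\e$, independent of $u_0$, such that
\[
\frac{u^\e}{\Phi^\e}\big(t,x-\e^{1-\alpha}\bar b_\e t\big)\ \longrightarrow\ \big(e^{-tq_H(D)}u_0\big)(x+\beta_t)
\]
in the sense of finite-dimensional distributions with values in $L^2(\R^d)$.

In Case I, $q_H$ is a positive definite quadratic form, and $\beta$ is a Brownian motion with covariance matrix $\Sigma_H\ge0$. There are examples with $\Sigma_H\ne0$. In Case II, $q_H(\xi)=\delta_H|\xi|^\alpha$ with $\delta_H>0$, and $\beta=0$.

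The coefficients $q_H,\Sigma_H$ depend only on $L$ and $H$ and are continuous in $H$. Moreover $q_0=q$ and $\Sigma_0=0$.
\end{theorem}

Thus the operator $q(D)$ governs the normalized solution for all $\kappa=o(\e^{-\alpha/2})$. At amplitude $\e^{-\alpha/2}$, the limit in Case I solves an equation with transport noise,
\[dw=\big(-q_H(D)+\tfrac12\Sigma_H:\nabla^2\big)w\,dt+\nabla w\cdot d\beta_t .\]

The deterministic input is the next lemma, proved in Appendix A.

\begin{lemma}\label{l1}
The density $m$ exists and is unique, continuous and positive. There are $\gamma,k_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For $k\in\mathcal K$, the norm of $S_k(t)$ in $L^2(\T,m\,dy)$ is at most $e^{-2\gamma|k|^\alpha t}$.
\item[(b)] For $|k|\le k_0$ we have $S_k(t)=e^{t\Lambda_k}(\Pi_k+R_k(t))$. Here $\Pi_kg=\ell_k(g)\varphi_k$ is the spectral projection of a simple eigenvalue $\Lambda_k$, and
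\[\|\varphi_k-1\|+\|\ell_k-\av\cdot\|\le C|k|,\quad\|R_k(t)\|\le Ce^{-2\gamma t},\quad\|R_k(t)-R_0(t)\|\le C|k|e^{-2\gamma t}.\]
Also $|\Lambda_k-i\bar b\cdot k+q(k)|\le C|k|^\alpha r(|k|)$, and both $-\operatorname{Re}\Lambda_k$ and $q(k)$ are at least $2\gamma|k|^\alpha$.
\item[(c)] $\|e^{tL^\e}u_0-P^\e_t(m^\e u_0)\|\le Cr(\e t^{-1/\alpha})\|u_0\|$. For $0<t\le T$ we have $d_\e(t)\le C_Tr(\e t^{-1/\alpha})\|u_0\|_{H^1}$. For every $u_0\in L^2$ we have $\sup_{t\le T}d_\e(t)\to0$.
\end{enumerate}
\end{lemma}

\section{Ideas of Proof in a Simplified Setting}\label{s3}

This section is heuristic and is not used later. Take $d=1$, $L=\partial_y^2$, $f=\bar\sigma=0$ and $h=\sqrt2\cos2\pi y$. Write a periodic solution as $A+w$, where $A$ is its mean. To leading order $w=AUh$, where $dU=-4\pi^2\e^{-2}U\,dt+\kappa\,dW$. Hence $w$ has size $\kappa\e$. The noise acts once more to bring $w$ back to the mean:
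\[dA=\kappa\av{hw}\,dW\approx\kappa UA\,dW=\zeta A\,dW .\]
The process $\zeta$ has size $\eta=\kappa^2\e$ and decorrelates in time $\e^2$. Therefore $\eta^{-1}\int\zeta\,dW$ is close to a Brownian motion independent of $W$, with variance $\vartheta^2=1/(8\pi^2)$. This explains Theorem \ref{t1}.

When $\kappa\e$ is of order one, $w$ is no longer small. We then expand in the frequency $k$ around the random periodic solution. Positivity makes the periodic equation forget its past. So the coefficients of the expansion are almost additive in time, and they obey a law of large numbers and a central limit theorem. These produce $q_H$ and $\beta$.

\section{Proof of Theorem \ref{t1}}\label{s4}

We first estimate each fiber, and then identify the error and the limit. Put $\nu=\kappa\sqrt\tau$. If $\eta$ is bounded, then
\begin{equation}\label{scal}
\sqrt\tau\le\nu\le\eta=\kappa\nu,\qquad\kappa\tau^{1/4}=\sqrt\eta\le C,\qquad\nu\le C\tau^{1/4},\qquad\eta\tau^{1/4}\le C\nu .
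\end{equation}
We often use the Burkholder inequality in the form $\|\int G\,dW\|_p^2\le C_p\int\|G\|_p^2\,ds$, $p\geq2$.

\subsection{Estimates on the Fibers}

\begin{lemma}\label{l2}
Let $\eta$ be bounded and $p\ge2$. For small $\e$ and $t\le T$,
\[\|\cE^\e(t)^{\pm1}\|_p\le C,\qquad\|\cE^\e(t)-1\|_p\le C\sqrt t,\qquad\|\zeta(t)\|_p+\|\cE^\e(t)-\cE^0(t)\|_p\le C\eta .\]
The martingale $\mathcal M=\eta^{-1}\int_0^\cdot\zeta\,dW$ satisfies $[\mathcal M]_t\to\vartheta^2t$ and $[\mathcal M,W]_t\to0$ in probability, and $(W,\mathcal M)\Rightarrow(W,\vartheta B)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l1}, $|c_h(s)|\le Ce^{-2\gamma s}$. Thus $\zeta/\eta$ is a centered Gaussian process with covariance bounded by $Ce^{-\gamma|t-s|/\tau}$, and its variance tends to $\vartheta^2$ for $t>0$. This gives the bound on $\zeta$ and the limits of the brackets in $L^2$. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives the last claim.

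The covariance operator of $\zeta$ on $L^2(0,T)$ has trace at most $C\eta^2$. By Young's inequality its norm is at most $C(\kappa^2\tau)^2=C\nu^4\to0$. Diagonalizing it, we see that $\E\exp(A\int_0^T\zeta^2dt)$ is bounded as $\e\to0$, for every fixed $A$. Cauchy--Schwarz and the exponential supermartingale now bound the moments of $(\cE^\e)^{\pm1}$. The remaining estimates follow from the equation for $\cE^\e$ and from $d(\cE^\e/\cE^0)=(\cE^\e/\cE^0)\zeta\,(dW-\bar\sigma dt)$.
\end{proof}

\begin{lemma}\label{l3}
Let $\eta$ be bounded and $p\geq 2$. For small $\e$, uniformly in $k\in\mathcal K$ and $t\le T$, the solution of \eqref{fib} with deterministic initial value $v_0$ satisfies
\[\|v(t)-\cE^\e(t)S_k(t/\tau)v_0\|_p\le C\nu\|v_0\|.\]
\end{lemma}

\begin{proof}
Let $\|v_0\|=1$. If $|k|>k_0$, then $\|S_k(s)\|\le Ce^{-cs}$, and the mild equation gives
\[\sup_t\|v(t)-S_k(t/\tau)v_0\|_p\le C\nu\sup_t\|v(t)\|_p .\]
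Since $\nu\to0$, the left side is $O(\nu)$. Also $\|(\cE^\e(t)-1)S_k(t/\tau)v_0\|_p\le C\sqrt t\,e^{-ct/\tau}\le C\nu$. This settles these fibers.

Now let $|k|\le k_0$. Write $\tilde v=e^{-t\Lambda_k/\tau}v=A\varphi_k+w$ with $\ell_k(w)=0$. Then $w=w^0+w^1$, where $w^0(t)=R_k(t/\tau)v_0$, and
\begin{align}
dA&=\ell_k(f\tilde v)\,dt+\big[(\bar\sigma+\kappa\ell_k(h\varphi_k))A+\kappa\ell_k(hw)\big]dW,\label{A}\\
w^1(t)&=\int_0^tR_k\Big(\frac{t-s}\tau\Big)\big[f\tilde v\,ds+(\bar\sigma w+\kappa h\tilde v)\,dW_s\big].\label{w}
\end{align}
Because $\av h=0$, we have $|\ell_k(h\varphi_k)|\le C|k|$.

\emph{Step 1: a priori bound.} Let $\lambda=\lambda_0+\gamma|k|^\alpha/\tau$ with $\lambda_0\geq1$, and $\tn X=\sup_{t\le T}e^{-\lambda t}\|X(t)\|_{8p}$. Since $\alpha\le2$,
\begin{equation}\label{kl}
\kappa|k|\lambda^{-1/2}\le C\nu .
\end{equation}
Equation \eqref{w} gives $\tn{w^1}\le C\nu\tn{\tilde v}$. The contribution of $w^0$ to the stochastic integral in \eqref{A} is $O(\nu)$. Hence
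\[\tn A\le C+C\big((1+\eta)\lambda_0^{-1/2}+\nu\big)\tn{\tilde v}.\]
These norms are finite for fixed $\e$. Taking $\lambda_0$ large and then $\e$ small, we get
\begin{equation}\label{ap}
\tn{\tilde v}+\tn A\le C,\qquad\tn{w^1}\le C\nu .
\end{equation}

\emph{Step 2: the feedback of $w$.} We claim that
\begin{equation}\label{fb}
\|\kappa\ell_k(hw(t))-\zeta(t)A(t)\|_{4p}\le C(\nu+|k|)e^{\lambda t}+C\kappa e^{-\gamma t/\tau}.
\end{equation}
Insert $\tilde v=A\varphi_k+w$ in the last term of \eqref{w}. By \eqref{ap},
\[\Big\|w(t)-\kappa\int_0^tR_k\Big(\frac{t-s}\tau\Big)(h\varphi_k)A(s)\,dW_s\Big\|_{8p}\le C\nu^2e^{\lambda t}+Ce^{-\gamma t/\tau}.\]
We have $\kappa\nu^2=\eta\nu$ and $|\ell_k(hR_k(s)(h\varphi_k))-c_h(s)|\le C|k|e^{-2\gamma s}$. So, within the error allowed in \eqref{fb}, we may replace $\kappa\ell_k(hw(t))$ by $\int_0^tc(s)A(s)\,dW_s$, where $c(s)=\kappa^2c_h((t-s)/\tau)$.

Let $t'=(t-\sqrt\tau)_+$. By \eqref{A}, \eqref{ap} and \eqref{scal},
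\[\|A(s)-A(t')\|_{8p}\le C\big(\tau^{1/4}(1+\kappa|k|)+\nu\big)e^{\lambda t}\le C(\tau^{1/4}+|k|)e^{\lambda t},\qquad t'\le s\le t.\]
Now write
\begin{align*}
\int_0^tcA\,dW-\zeta(t)A(t)={}&\int_0^{t'}cA\,dW-A(t')\int_0^{t'}c\,dW\\
&+\int_{t'}^tc\,(A-A(t'))\,dW+\zeta(t)(A(t')-A(t)).
\end{align*}
In $L^{4p}$, the first two terms are $O(\eta e^{-2\gamma/\sqrt\tau}e^{\lambda t})$ and the last two are $O(\eta(\tau^{1/4}+|k|)e^{\lambda t})$. With \eqref{scal} this proves \eqref{fb}.

\emph{Step 3: comparison with $\cE^\e$.} Write \eqref{A} as
\[dA=\bar fA\,dt+(\bar\sigma+\zeta)A\,dW+G_1\,dt+G_2\,dW,\]
where $G_1=(\ell_k(f\varphi_k)-\bar f)A+\ell_k(fw)$ and $G_2=\kappa\ell_k(h\varphi_k)A+\kappa\ell_k(hw)-\zeta A$. By \eqref{kl}--\eqref{fb},
\[\int_0^t\big(\|G_1\|_{4p}^2+\|G_2\|_{4p}^2\big)ds\le C\nu^2e^{2\lambda t}.\]
It\^o's formula gives $d(A/\cE^\e)=(\cE^\e)^{-1}[(G_1-(\bar\sigma+\zeta)G_2)\,dt+G_2\,dW]$. By Lemma \ref{l2} and H\"older's inequality, $\|A(t)-\cE^\e(t)\ell_k(v_0)\|_p\le C\nu e^{\lambda t}$. Together with \eqref{ap} and $\|(\cE^\e-1)w^0\|_p\le C\sqrt\tau$, this yields
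\begin{equation}\label{lowk}
\|\tilde v(t)-\cE^\e(t)(\Pi_k+R_k(t/\tau))v_0\|_p\le C\nu e^{\lambda t}.
\end{equation}
Finally, multiply by $e^{t\Lambda_k/\tau}$ and use $\lambda+\operatorname{Re}\Lambda_k/\tau\le\lambda_0$.
\end{proof}

\subsection{Identification of the Error and the Limit Law}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (a) follows from Lemma \ref{l3}, \eqref{bloch} and Minkowski's inequality.

For \eqref{low} we project onto the second Wiener chaos. Let $\mathcal G(s)=\exp(s(L^\e+f(\cdot/\e)))$, and let $\sigma$ denote multiplication by $\sigma_\e(\cdot/\e)$. On $0<s_1<s_2<t$, the second chaos kernel of $u^\e(t)-\bar u(t)$ is
\[\Psi(s_1,s_2)=\mathcal G(t-s_2)\,\sigma\,\mathcal G(s_2-s_1)\,\sigma\,\mathcal G(s_1)u_0-\bar\sigma^2e^{\bar ft}P^\e_tu_0 .\]
Consider the fiber $k=\e\xi$ with $\xi$ fixed. By \eqref{lowk} with zero noise, $e^{-s\Lambda_k/\tau}\mathcal G_k(s)\to e^{\bar fs}\Pi_0$, locally uniformly in $s>0$. Also $\mathcal G_k(\tau s')\to S_0(s')$ for fixed $s'$. Moreover $\av{\sigma_\e S_0(s')\sigma_\e}=\bar\sigma^2+\kappa^2c_h(s')$, and $\sigma_\e/\kappa$ is bounded. With the expansion of $\Lambda_k$, this gives for band-limited $u_0$
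\[\kappa^{-2}\|\Psi(s_1,s_1+\tau s')\|\to|c_h(s')|\,e^{\bar ft}\|P_tu_0\| .\]
The maps $u_0\mapsto\kappa^{-2}\Psi$ are uniformly bounded, so this holds for all $u_0$. Since $\|u^\e(t)-\bar u(t)\|_2^2\ge\iint\|\Psi\|^2ds_1ds_2$ and $\kappa^4\tau=\eta^2$, Fatou's lemma gives \eqref{low}.

If $\eta$ is bounded, part (a) and Lemma \ref{l2} give $\|u^\e(t)-\cE^0(t)e^{tL^\e}u_0\|_2\le C\eta$. Therefore
\[\big|\,\|u^\e(t)-\bar u(t)\|_2-\|\cE^0(t)\|_2\,d_\e(t)\big|\le C\eta .\]
Combined with \eqref{low}, this proves \eqref{two}. The last claim of (b) follows because $d_\e(t)\to0$.

For (c), note that
\[\cE^\e=\cE^0\exp\big(\eta\mathcal M-\bar\sigma\eta[\mathcal M,W]-\tfrac12\eta^2[\mathcal M]\big).\]
By Lemma \ref{l2}, $\cE^\e(t)$ converges in law to $\cE^0(t)\exp(\eta_*\vartheta B_t-\eta_*^2\vartheta^2t/2)$. If $\eta_*=0$, then $(\cE^\e-\cE^0)/\eta$ converges to $\vartheta B\cE^0$. Both limits are joint with $W$ and hold at any finite set of times. In the moving frame, $e^{tL^\e}u_0\to P_tu_0$. Now apply (a), with $\nu\to0$ for the first claim and $\nu/\eta=1/\kappa\to0$ for the second.
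\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may take $p>2$. Theorem \ref{t1}(a) and Lemmas \ref{l1} and \ref{l2} give convergence in $L^p$ at each fixed time. Divide $[0,T]$ into intervals $[t_j,t_{j+1}]$ of length $\Delta$. The semigroup $e^{tL^\e}$ is contractive in $L^2(m^\e dx)$. For contraction semigroups, the Burkholder bound holds for the supremum of the stochastic convolution \cite{HS}. Thus
\[\E\sup_{t_j\le t\le t_{j+1}}\|u^\e(t)-e^{(t-t_j)L^\e}u^\e(t_j)\|^p\le C\Delta^{p/2},\]
and likewise for $\bar u$. Use the convergence at the times $t_j$, and the last statement of Lemma \ref{l1}(c) for the data $P_{t_j}u_0$. We get $\limsup_\e\E\sup_t\|u^\e-\bar u\|^p\le C\Delta^{p/2-1}$. Let $\Delta\to0$.

Adding $g$ amounts to replacing $b$ by $b+\theta g$ with $\theta=\e^{\alpha-1}$. As noted at the end of Appendix A, the constants of Lemma \ref{l1} are uniform for small $\theta$, and $m_\theta\to m$ uniformly. So the preceding estimates apply, and the corresponding $q,\bar f,\bar\sigma$ converge. Integrating $(L+\theta g\cdot\nabla)\chi=-b+\theta(g\cdot\nabla)\chi$ against $m_\theta$ gives
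\[\e^{1-\alpha}\int_\T(b+\theta g)m_\theta=\int_\T\big(g+(g\cdot\nabla)\chi\big)m_\theta\to\bar g .\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}

We pass to the time $t/\tau$ and again call the rescaled Brownian motion $W$. Equation \eqref{fib} becomes
\[dv=(L_k+F)v\,dt+Hv\,dW_t,\]
with $(H,F)=(\sqrt\tau\sigma_\e,\tau f)$. In the lemmas below, $(H,F)$ ranges over an arbitrary bounded subset of $L^\infty(\T)^2$, and all estimates are uniform on this set. A family of random variables has \emph{bounded moments} if it is bounded in $L^p(\Omega)$ for every $p<\infty$.

\subsection{Loss of Memory}

Let $T^k_{s,t}$ be the propagator from time $s$ to time $t$, and $T_{s,t}=T^0_{s,t}$. Let $X$ be the Markov process generated by $L$, independent of $W$, with expectation $E_y$. Comparing chaos expansions gives the Feynman--Kac formula
\begin{equation}\label{FK}
T^k_{s,t}g(y)=E_y\Big[e^{ik\cdot(X_{t-s}-y)}g(X_{t-s})\exp\Big(\int_s^tH(X_{t-u})dW_u+\int_s^t\big(F-\tfrac12H^2\big)(X_{t-u})du\Big)\Big].
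\end{equation}
In particular, $|T^k_{s,t}g|\le T_{s,t}|g|$.

Fix $\xi\in\R^d$. A family $Y_\e$ in a Banach space has an \emph{expansion of size $A$} if, for small $\e$,
\[\|Y_\e-Y^{(0)}-i\e Y^{(1)}+\e^\alpha Y^{(2)}\|\le A\e^\alpha r(\e),\qquad\|Y^{(j)}\|\le A .\]
The following lemma is proved in Appendix B.

\begin{lemma}\label{l4}
Let $1\le t-s\le2$.
\begin{enumerate}
\item[(a)] $T_{s,t}$ has a continuous positive kernel $K$ on $\T^2$, and $\max K$ and $1/\min K$ have bounded moments.
\item[(b)] For every $p$, $T^{\e\xi}_{s,t}$ has an expansion of bounded size in $L^p(\Omega;\mathrm{HS})$, where $\mathrm{HS}$ denotes the Hilbert--Schmidt operators on $L^2(\T)$. The coefficients are real operators and are continuous in $(H,F)$. The coefficient $T^{(1)}$ is linear in $\xi$. The coefficient $T^{(2)}$ is quadratic in $\xi$ in Case I and proportional to $|\xi|^\alpha$ in Case II.
\end{enumerate}
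\end{lemma}

To compute with expansions, let $\mathbb A$ be the commutative real algebra with basis $1,\mathsf x,\mathsf y$ and relations
\[\mathsf x\mathsf y=\mathsf y^2=0,\qquad\mathsf x^2=\mathsf y\ \text{ (Case I)},\qquad\mathsf x^2=0\ \text{ (Case II)}.\]
The linear map $\ev$ with $1\mapsto1$, $\mathsf x\mapsto i\e$, $\mathsf y\mapsto-\e^\alpha$ satisfies
\begin{equation}\label{ev}
|\ev(\bm a\bm b)-\ev\bm a\,\ev\bm b|\le C\e^\alpha r(\e)|\bm a||\bm b|.
\end{equation}
Hence expansions multiply as in $\mathbb A$. It follows that $\bm T_{s,t}=T_{s,t}+\mathsf xT^{(1)}_{s,t}+\mathsf yT^{(2)}_{s,t}$ is defined whenever $t-s\ge1$, and that $\bm T_{s,u}=\bm T_{t,u}\bm T_{s,t}$. Bold letters denote $\mathbb A$-valued objects, and the same light letters denote their leading components. Put
\[\bm\Phi_{s,t}=\bm T_{s,t}1,\qquad\bm Z_{s,t}=\int_\T\bm\Phi_{s,t}\,dy,\qquad\bm\rho_{s,t}=\bm\Phi_{s,t}/\bm Z_{s,t},\]
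and define real random variables $\mu_{s,t}$ and $V_{s,t}$ by
\[\log\bm Z_{s,t}=\log Z_{s,t}+\mathsf x\,\mu_{s,t}+\mathsf y\,V_{s,t}.\]

\begin{lemma}\label{l5}
Uniformly in $t-s\ge1$ and $u-t\ge1$, the quantities
\[\|\bm\rho_{s,t}\|\qquad\text{and}\qquad\log\bm Z_{s,u}-\log\bm Z_{s,t}-\log\bm Z_{t,u}\]
have bounded moments.
\end{lemma}

\begin{proof}
Cut a time interval into blocks $[t_{n-1},t_n]$ with lengths in $[1,2]$. Let $\bm T_n$ be the operator of the $n$th block and $K_n$ its kernel. Let $\bm\Phi_n,\bm Z_n,\bm\rho_n$ refer to $[t_0,t_n]$, with value $1$ for $n=0$. Set
\[\Xi_n=1+\max K_n+1/\min K_n+\|T^{(1)}_n\|+\|T^{(2)}_n\| .\]
These variables are independent and have bounded moments. With $\bm z_n=\bm Z_n/\bm Z_{n-1}=\int\bm T_n\bm\rho_{n-1}$ we have
\begin{equation}\label{rec}
\bm z_n\bm\rho_n=\bm T_n\bm\rho_{n-1},\qquad\Xi_n^{-1}\le z_n\le\Xi_n,\qquad\Xi_n^{-2}\le\rho_n\le\Xi_n^2 .
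\end{equation}

\emph{Step 1: contraction.} Let $Q_ng=g-\rho_n\int g$ and $M_n=z_n^{-1}Q_nT_n$. For real $g$ and $n>j$ put $g_n=Z_j\,T_n\cdots T_{j+1}g/\Phi_n$. Since $M_n\rho_{n-1}=0$, we have $M_n\cdots M_{j+1}g=\rho_n(g_n-\int g_n\rho_n)$. Also $|g_{j+1}|\le\Xi_{j+1}^2\|g\|$. The map $g_{n-1}\mapsto g_n$ is a Markov operator whose kernel is at least $\Xi_n^{-2}\rho_{n-1}(y')$. It therefore contracts the oscillation by the factor $1-\Xi_n^{-2}$. Hence
\[\|M_n\cdots M_{j+1}\|\le2\,\Xi_n^2\,\Xi_{j+1}^2\prod_{i=j+2}^n(1-\Xi_i^{-2}).\]
We have $\E\,\Xi_i^{-2}\ge1/\E\,\Xi_i^2\ge c$. Independence and H\"older's inequality give
\begin{equation}\label{con}
\|M_n\cdots M_{j+1}\|_p\le C_pe^{-c_p(n-j)}.
\end{equation}

\emph{Step 2: the profile.} The components $\rho^{(1)}_n,\rho^{(2)}_n$ have integral zero. Applying $Q_n$ to \eqref{rec} gives
\begin{align*}
\rho_n^{(1)}&=M_n\rho_{n-1}^{(1)}+z_n^{-1}Q_nT_n^{(1)}\rho_{n-1},\\
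\rho_n^{(2)}&=M_n\rho_{n-1}^{(2)}+z_n^{-1}Q_n\big[T_n^{(2)}\rho_{n-1}+\mathbf 1_{\alpha=2}\big(T_n^{(1)}\rho^{(1)}_{n-1}-z_n^{(1)}\rho_n^{(1)}\big)\big].
\end{align*}
Iterate the first recursion and use \eqref{con} and H\"older's inequality. This shows that $\rho_n^{(1)}$, and hence $z_n^{(1)}$, has bounded moments. The second recursion then gives the same for $\rho_n^{(2)}$. Thus $\bm\rho_n$, $\bm z_n^{\pm1}$ and $\log\bm z_n$ have bounded moments.

\emph{Step 3: almost additivity.} Use the blocks of $[t,u]$, and write
\[\bm T_n\cdots\bm T_1\bm\rho_{s,t}/\bm Z_n=\bm c_n\bm\rho_n+\bm d_n,\qquad\bm c_n\in\mathbb A,\quad\int\bm d_n=0 .\]
Then $\bm c_0=1$, $\bm d_0=\bm\rho_{s,t}-1$, and
\[\bm c_n=\bm c_{n-1}+\bm z_n^{-1}\int\bm T_n\bm d_{n-1},\qquad\bm d_n=\bm M_n\bm d_{n-1},\qquad\bm M_n\bm d:=\bm z_n^{-1}\Big(\bm T_n\bm d-\bm\rho_n\int\bm T_n\bm d\Big).\]
The operator $\bm M_n$ has bounded moments and leading component $M_n$. Expand $\bm M_n\cdots\bm M_1$ in the differences $\bm M_j-M_j$. Terms containing three differences vanish in $\mathbb A$. Each of the $O(n^2)$ other terms contains at most three runs of factors $M_j$, of total length at least $n-2$. By \eqref{con}, $\|\bm d_n\|_p\le Cn^2e^{-cn}$ for $n\geq1$. So $\bm c_n$ has bounded moments. Its leading component is at least $\min\rho_{s,t}$, so $\log\bm c_n$ also has bounded moments, by \eqref{rec}. At the last block, $\bm c_n=\bm Z_{s,u}/(\bm Z_{s,t}\bm Z_{t,u})$.
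\end{proof}

\subsection{Identification of the Limit Law}

\begin{lemma}\label{l6}
Fix $t>0$ and let $N=t/\tau$. Then, in probability,
\[\big\|T^{\e\xi}_{0,N}1/\Phi_{0,N}-\exp(i\e\mu_{0,N}-\e^\alpha V_{0,N})\big\|\to0 .\]
\end{lemma}

\begin{proof}
Cut $[0,N]$ into $n_*\le N$ blocks as above. Put
\[a_n=\exp(i\e\mu_{0,t_n}-\e^\alpha V_{0,t_n}),\qquad e_n=Z_na_n\ev\bm\rho_n,\qquad a_0=e_0=1 .\]
The increments $\Delta\mu_n,\Delta V_n$ are components of $\log\bm z_n$ and have bounded moments. Hence $\max_n|a_n|\le\exp(\e^\alpha\sum_n|\Delta V_n|)$ is bounded in probability.

With probability at least $1-CN\e^4$, we have $\e|\Delta\mu_n|+\e^\alpha|\Delta V_n|\le1$ for all $n$. On this event Taylor's formula shows that $z_na_n/a_{n-1}$ differs from $\ev\bm z_n$ by at most
\[C\e^\alpha r(\e)\,z_n(1+|\Delta\mu_n|+|\Delta V_n|)^3.\]
By Lemma \ref{l4}(b), \eqref{ev} and \eqref{rec}, the defect $\mathfrak d_n=T_n^{\e\xi}e_{n-1}-e_n$ then satisfies
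\[\|\mathfrak d_n\|\le\e^\alpha r(\e)\,Z_n|a_{n-1}|\,Y_n,\]
where the $Y_n$ have bounded moments.

Now $T^{\e\xi}_{0,N}1-e_{n_*}=\sum_nT^{\e\xi}_{t_n,N}\mathfrak d_n$. For $n<n_*$, positivity gives
\[|T^{\e\xi}_{t_n,N}\mathfrak d_n|\le T_{t_n,N}|\mathfrak d_n|\le\Xi_{n+1}^2\frac{\|\mathfrak d_n\|}{Z_n}\,\Phi_{0,N}.\]
For $n=n_*$ use $\Phi_{0,N}\ge\Xi_{n_*}^{-2}Z_{n_*}$. After division by $\Phi_{0,N}$, the sum is therefore of order $N\e^\alpha r(\e)=t\,r(\e)$ in probability. Finally, $e_{n_*}/\Phi_{0,N}=a_{n_*}\ev\bm\rho_{n_*}/\rho_{n_*}$ differs from $a_{n_*}$ by a term of order $\e$ in probability.
\end{proof}

The next lemma is proved in Appendix C.

\begin{lemma}\label{l7}
For $t-s\ge1$, let $Y_{s,t}$ be a real function of the increments of $W$ on $[s,t]$, whose law depends only on $t-s$. Suppose that $\|Y_{s,t}\|_4\le A$ for $t-s\le2$, and that always $\|Y_{s,u}-Y_{s,t}-Y_{t,u}\|_4\le A$. Then there are $\bar y\in\R$ and $\varsigma\ge0$ such that
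\[|\E Y_{0,t}-\bar yt|+\big|\sqrt{\operatorname{Var}Y_{0,t}}-\varsigma\sqrt t\big|\le C_A .\]
For a sequence of such families with the same $A$, with $\varsigma\to\varsigma_*$, and for $t\to\infty$, we have $(Y_{0,t}-\bar yt)/\sqrt t\Rightarrow\mathcal N(0,\varsigma_*^2)$.
\end{lemma}

\begin{proof}[Proof of the convergence in Theorem \ref{t2}]
By Lemma \ref{l5}, Lemma \ref{l7} applies to $\mu$ and $V$. Since $\mu$ is linear in $\xi$, we can write $\mu_{s,t}=\xi\cdot\vec\mu_{s,t}$. Define
\[\bar b(H,F)=\lim_{t\to\infty}\frac{\E\vec\mu_{0,t}}t,\qquad\Sigma(H,F)=\lim_{t\to\infty}\frac{\operatorname{Cov}\vec\mu_{0,t}}t,\qquad q_{H,F}(\xi)=\lim_{t\to\infty}\frac{\E V_{0,t}}t .\]
The limits are uniform in $(H,F)$, so they are continuous by Lemma \ref{l4}. Set $\bar b_\e=\bar b(\sqrt\tau\sigma_\e,\tau f)$, $q_H=q_{H,0}$ and $\Sigma_H=\Sigma(H,0)$.

Now take the coefficients $(\sqrt\tau\sigma_\e,\tau f)$, which converge to $(H,0)$, and let $N=t/\tau$. Lemma \ref{l7} gives $\e^\alpha V_{0,N}\to tq_H(\xi)$ in probability. Put $\beta^\e_t=\e(\vec\mu_{0,N}-\bar b_\e N)$. In Case II, $\|\beta^\e_t\|_2=O(\e^{1-\alpha/2})\to0$. In Case I the increments of $\beta^\e$ are independent up to errors $O(\e)$, by Lemma \ref{l5}. So Lemma \ref{l7} shows that $\beta^\e\Rightarrow\beta$ in finite-dimensional distributions.

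Let $w^\e(x)=(e^{-tq_H(D)}u_0)(x+\e\vec\mu_{0,N})$. For band-limited $u_0$, \eqref{bloch} gives
\[\|u^\e(t)-\Phi^\e(t)w^\e\|^2=\frac1{(2\pi)^d}\int|\hat u_0(\xi)|^2\big\|T^{\e\xi}_{0,N}1-\Phi_{0,N}e^{i\e\xi\cdot\vec\mu_{0,N}-tq_H(\xi)}\big\|^2d\xi .\]
Divide by $Z_{0,N}^2$. For each $\xi$, the integrand tends to zero in probability by Lemma \ref{l6}. It is bounded by $C|\hat u_0|^2\Xi_{n_*}^4$. Hence the integral tends to zero in $L^1(\Omega)$. As $\Phi_{0,N}\ge\Xi_{n_*}^{-2}Z_{0,N}$, we obtain $\|u^\e(t)/\Phi^\e(t)-w^\e\|\to0$ in probability.

For all $k$ we have $|T^k_{0,N}g|\le\Xi_1^2\|g\|\Phi_{0,N}$. Thus the map $u_0\mapsto u^\e(t)/\Phi^\e(t)$ has norm at most $\Xi_1^2$. Also $q_H\ge0$ by Lemma \ref{l6}, because $|T^k_{0,N}1|\le\Phi_{0,N}$. So the last convergence extends to all $u_0\in L^2$. In the moving frame, $w^\e$ becomes $(e^{-tq_H(D)}u_0)(\cdot+\beta^\e_t)$, and the claim follows from the continuity of translations in $L^2$.
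\end{proof}

\subsection{The Effective Coefficients}

We prove the remaining assertions of Theorem \ref{t2}. The form of $q_H$ follows from Lemma \ref{l4}(b). For $H=F=0$ the propagator is deterministic, so $\Sigma_0=0$. Comparing moduli in Lemmas \ref{l6} and \ref{l1}(b) gives $q_0=q$.

\emph{Positivity in Case II.} By \eqref{exp} below, the coefficient of $-\e^\alpha$ in $L_{\e\xi}$ is the operator $g\mapsto|\xi|^\alpha\delta\int g$. Since $\mathsf x^2=0$, Duhamel's formula in each chaos gives $T^{(2)}_{0,t}1=|\xi|^\alpha\int_0^tZ_{0,s}\,T_{s,t}\delta\,ds$. Hence
\[V_{0,t}\ge|\xi|^\alpha\min\delta\int_1^{t-1}\frac{Z_{0,s}Z_{s,t}}{Z_{0,t}}\,ds .\]
By Lemma \ref{l5} and Jensen's inequality, the integrand has expectation at least $c>0$. So $\delta_H>0$.

\emph{Positivity in Case I.} Let $N$ be an integer and $\xi\ne0$. Start $X$ uniformly in the unit cube, and weight its law by the real exponential in \eqref{FK}, normalized by $Z_{0,N}$. Then $2V_{0,N}$ is the variance of $\xi\cdot(X_N-X_0)$ under this measure. Given the positions modulo $\mathbb Z^d$ at integer times, the $N$ increments are independent. Let $\Upsilon_n(y,y')$ be the conditional variance, in direction $\xi$, of the increment belonging to the $n$th block. It depends only on the noise in that block.

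The law of $X_1$ dominates that of the diffusion killed at the first jump, which has a positive density on $\R^d$. The weight is positive too, so $\Upsilon_n>0$ almost everywhere. For $1<n<N$, the two endpoints of the block have joint density at least $(\Xi_{n-1}\Xi_n\Xi_{n+1})^{-2}$ on $\T^2$. Therefore
\[2\,\E V_{0,N}\ge(N-2)\,\E\Big[(\Xi_1\Xi_2\Xi_3)^{-2}\iint\Upsilon_2\,dy\,dy'\Big],\]
and $q_H(\xi)>0$.

\emph{An example with $\Sigma_H\ne0$.} Let $d=1$ and $L=\partial_y^2+b\,\partial_y$, with $b$ smooth, positive and nonconstant. Then $bm-m'=\bar b>0$. The adjoint of $L$ in $L^2(m)$ has drift $b^\dagger=b-2\bar b/m$. Its centered corrector $\chi^\dagger$ and the corrector $\chi$ satisfy
\[\chi''+b(1+\chi')=\bar b,\qquad(\chi^\dagger)''+b^\dagger(1+(\chi^\dagger)')=-\bar b .\]
If $\chi=\chi^\dagger$, subtraction gives $1+\chi'=m$. Then $m'+bm=\bar b$, so $m'=0$ and $b$ is constant, a contradiction. Thus $h=\chi-\chi^\dagger\ne0$. The eigenfunctions of $L_k$ and of its adjoint are $1+ik\chi+o(k)$ and $1+ik\chi^\dagger+o(k)$. Hence $\ell_k(h\varphi_k)=ik\av{h^2}+o(k)$.

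Take $H=\theta h$ with $\theta>0$ small, $F=0$, $\xi=1$ and $N=\theta^{-4}$. Put $Z=Z_{0,N}$ and $Y=\mu_{0,N}-\bar bN$. Then $\E Z=1$, and \eqref{ap} with $k=0$, $\tau=\theta^4$, $\kappa=\theta^{-1}$ gives $\|Z\|_4\le C$. The variable $\mathcal Z_k=e^{-N\Lambda_k}\int T^k_{0,N}1$ equals $Z+ikZY+o(k)$ in $L^2(\Omega)$. Its chaos expansion gives
\[\E\mathcal Z_k=\int_\T(\Pi_k+R_k(N))1,\qquad\E[\mathcal Z_kW_N]=\theta\int_0^N\!\!\int_\T(\Pi_k+R_k(N-s))\,h\,(\Pi_k+R_k(s))1\,dy\,ds .\]
By Lemma \ref{l1}(b), it follows that
\[\E[ZY]=O(1),\qquad\E[ZW_N]=O(\theta),\qquad\E[ZYW_N]=\theta N\av{h^2}+O(\theta).\]
Let $s_Y^2=\operatorname{Var}Y$. The first relation gives $|\E Y|\le C(1+s_Y)$. The other two then give $\theta N\av{h^2}\le C\sqrt N s_Y+C\theta(1+s_Y)$. Thus $s_Y\ge c/\theta-C$. If $\Sigma_{\theta h}=0$, Lemma \ref{l7} bounds $s_Y$ by a constant independent of $\theta$. So $\Sigma_{\theta h}>0$ for all small $\theta$. This completes the proof of Theorem \ref{t2}. \qed

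\section{Application to Data Assimilation}\label{s6}

Let the signal $X^\e$ have generator $L^\e$ and an initial density $p_0\le C(1+|x|)^{-d-1}$. The observation is
\[dy_t=\sigma_\e(X^\e_t/\e)\,dt+dW'_t,\]
where $\sigma_\e$ is as in \eqref{noise} and the Brownian motion $W'$ is independent of $X^\e$. Denote the expectation for this model by $\E'$. Under the usual reference measure, $y$ is a Brownian motion, and the unnormalized conditional density solves the \textbf{nonlocal Zakai equation}
\[dp^\e=(L^\e)^*p^\e\,dt+\sigma_\e(x/\e)p^\e\,dy_t,\qquad p^\e(0)=p_0 .\]
The filter is $\pi^\e_t=p^\e(t)/Z^\e_t$. Here $Z^\e_t=\int p^\e(t)\,dx$ is the density of the true law of $(y_s)_{s\le t}$ with respect to the reference law \cite{BC}.

\begin{theorem}\label{t3}
If $\kappa=O(\e^{-\alpha/4})$, then for small $\e$ and $0<t\le T$,
\[\E'\big\|\pi^\e_t-m^\e(P^\e_t)^*p_0\big\|\le C\big(\kappa\e^{\alpha/2}+r(\e t^{-1/\alpha})\big).\]
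\end{theorem}

\begin{proof}
The fibers of $p^\e/m^\e$ solve \eqref{fib} with $f=0$, $W=y$, and $L_k$ replaced by its adjoint in $L^2(m)$. The bounds of Lemma \ref{l1}(a,b) used in Lemma \ref{l3} pass to adjoints, and $c_h$ is unchanged. Therefore, with $\bar p=(e^{tL^\e})^*p_0$,
\[\|p^\e(t)-\cE^\e(t)\bar p\|_2\le C\nu .\]
The periodization $\e^d\sum_{j\in\mathbb Z^d}p^\e(t,\e(\cdot+j))$, divided by $m$, solves the same equation for $k=0$ with bounded initial value. The integral of the periodization is $Z^\e_t$. Lemma \ref{l3} thus gives $\|Z^\e_t-\cE^\e(t)\|_2\le C\nu$. Changing the measure,
\[\E'\|\pi^\e_t-\bar p\|=\E\|p^\e(t)-Z^\e_t\bar p\|\le C\nu .\]
It remains to apply the adjoint of the first estimate in Lemma \ref{l1}(c).
\end{proof}

The factor $\cE^\e$ cancels in the normalization. So the filter converges even at the threshold $\kappa=\e^{-\alpha/4}$, where \eqref{eff} fails.

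\section*{Appendix A: Proof of Lemma \ref{l1}}

\emph{Smoothing.} The operator $L_k$ has domain $H^\alpha(\T)$. Its principal part is $\operatorname{div}a\nabla$ or $-\delta|D|^\alpha$, which is self-adjoint in $L^2(dy)$ or $L^2(\delta^{-1}dy)$ respectively. The rest has order at most $1<\alpha$. Hence $L_k+F$ has compact resolvent and is sectorial, uniformly in $k$ and in bounded potentials $F$. The semigroup $S_0$ is Markov. It is that of a stochastic differential equation with Lipschitz coefficients, to which jumps of bounded intensity are added in Case I.

If $u\in H^\alpha$ and $u,(L_0+F)u\in L^s$ with $2\le s<\infty$, elliptic regularity for the principal part gives $u\in H^{\alpha,s}$. By assumption (i) the same holds for the adjoint; in Case II one works with $\delta u$. By Sobolev embedding, the domains of high powers of both operators lie in some $C^\theta$ with $\theta\in(0,1)$. Analyticity then gives, for $G(t)=e^{t(L_0+F)}$ and some $j$,
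\begin{equation}\label{sm}
\|G(t)\|_{L^2\to C^\theta}+\|G(t)^*\|_{L^2\to C^\theta}\le Ct^{-j},\qquad 0<t\le2 .
\end{equation}

\emph{Invariant density.} Zero is an eigenvalue of $L_0$, and hence of $L_0^*$. Since $S_0(t)^*$ preserves positivity and integrals, the modulus of an eigenfunction is also invariant. This gives an invariant probability density $m\ge0$.

In Case I, $m\in W^{2,s}$ for all $s$. Dropping the term $\int J(y-z,z)m(y-z)\,dz\ge0$ shows that $m$ is a supersolution of a local elliptic equation with bounded coefficients. The strong maximum principle gives $m>0$. In Case II, $|D|^\alpha(\delta m)=-\operatorname{div}(bm)$, so $m\in C^s$ for all $s<2$. At a zero of $m$ the right side would vanish and the left side would be negative. So $m>0$ again.

\emph{Part (a).} For smooth $v$ integrate $L|e^{ik\cdot y}v|^2$ against $m$. In Case I this gives
\begin{equation}\label{en}
-\operatorname{Re}\av{\bar vL_kv}=\Big\langle a(\nabla+ik)v\cdot\overline{(\nabla+ik)v}+\frac12\int|e^{ik\cdot z}v(\cdot+z)-v|^2J(\cdot,z)\,dz\Big\rangle .
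\end{equation}
In Case II the same holds with $a=0$ and $J=c_{d,\alpha}\delta(y)|z|^{-d-\alpha}$. In both cases the right side is at least $c\sum_n|2\pi n+k|^\alpha|\hat v_n|^2$. As $|2\pi n+k|\ge|k|$ on $\mathcal K$, this proves (a). For $k=0$ it shows that $S_0$ decays exponentially on $\{\av v=0\}$. In particular, $m$ is unique and $\chi$ is well defined.

\emph{Part (b).} As operators from $H^\alpha$ to $L^2$,
\begin{equation}\label{exp}
L_k=L_0+iL^{(1)}(k)-L^{(2)}(k)+O(|k|^\alpha r(|k|)).
\end{equation}
Here $L^{(1)}$ and $L^{(2)}$ are real operators, $L^{(1)}$ is linear in $k$, and $L^{(1)}(k)1=k\cdot b_*$. In Case I this follows by expanding $e^{ik\cdot z}$ to second order, and $L^{(2)}$ is quadratic in $k$. In Case II expand $|2\pi n+k|^\alpha$ to first order for $n\ne0$. The mode $n=0$ gives $L^{(2)}(k)g=|k|^\alpha\delta\int g$.

By the Neumann series, the resolvents inherit this expansion for small $k$. This holds on a small circle around $0$, and on a sectorial contour in the left half-plane that encloses the rest of the spectrum of $L_0$. Contour integration gives the decomposition in (b) and the bounds on $\varphi_k,\ell_k,R_k$, after decreasing $\gamma$ and $k_0$. It also gives expansions of the form \eqref{exp} for $\Lambda_k$, and for $\varphi_k$ in $H^\alpha$, normalized by $\av{\varphi_k}=1$.

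The first-order terms of $L_k\varphi_k=\Lambda_k\varphi_k$ give $\Lambda^{(1)}=\bar b\cdot k$ and $\varphi^{(1)}=k\cdot\chi$. In Case II, averaging the terms of order $|k|^\alpha$ gives $\Lambda^{(2)}=\av\delta|k|^\alpha$. In Case I, $\Lambda^{(2)}$ is real because $\Lambda_{-k}=\overline{\Lambda_k}$, and \eqref{en} with $v=\varphi_k$ gives $\Lambda^{(2)}=q(k)$. The lower bounds follow from (a).

\emph{Part (c).} Put $s=t/\tau$. The first estimate is trivial for $s\le1$. For $s\ge1$, note that the zero Fourier mode of $mu_{0,k}$ is $\av{u_{0,k}}$, and that $P^\e_t$ damps the other modes by $e^{-cs}$. By (a) and (b), the difference of the two fiber operators has norm at most
\[C\big(|k|+s|k|^\alpha r(|k|)\big)e^{-2\gamma s|k|^\alpha}+Ce^{-cs}\le Cr(s^{-1/\alpha}).\]
Here we used $r(|k|)\le\max(1,|k|s^{1/\alpha})\,r(s^{-1/\alpha})$.

Next, $\int(m-1)u_{0,k}$ involves only frequencies $|\xi|\ge\pi/\e$ of $u_0$. Hence $\|P^\e_t((m^\e-1)u_0)\|\le C(\e+e^{-cs})\|u_0\|_{H^1}$, which gives the second estimate. The last claim follows from (b) for band-limited $u_0$, because $R_0(t)1=0$. It follows for all $u_0$ by density.

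Finally, replace $b$ by $b+\theta g$ in Case II. The operators $L_k:H^\alpha\to L^2$ depend continuously on $\theta$. By \eqref{sm}, the densities $m_\theta$ are bounded in a H\"older norm. Uniqueness of $m$ gives $m_\theta\to m$ uniformly as $\theta\to0$. So all the constants above are uniform for small $\theta$. \qed

\section*{Appendix B: Proof of Lemma \ref{l4}}

Take $s=0$ and put $G_k(t)=e^{t(L_k+F)}$. The $n$th chaos kernel of $T^k_{0,t}$ is
\[I^k_n=G_k(\Delta_n)H\,G_k(\Delta_{n-1})\cdots H\,G_k(\Delta_0),\]
where $\Delta_0,\dots,\Delta_n$ are the gaps between $0<s_1<\dots<s_n<t$. On the $n$th chaos with values in a Hilbert space, the $L^p$ norm is at most $C_p^n$ times the $L^2$ norm.

\emph{Part (a).} By \eqref{sm}, $S_0(t)$ has a continuous kernel $p_t(y,y')$. It is analytic in $t>0$ and tends to $m(y')>0$ as $t\to\infty$. So for each pair $(y,y')$ it vanishes only at isolated times. Given $t,y,y'$, choose $u<t$ with $p_{t-u}(y,y')>0$ and $p_u(y',y')>0$. Continuity and the Chapman--Kolmogorov equation give $p_t(y,y')>0$. Hence $c\le p_t\le C$ for $1\le t\le2$.

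The kernel of $I^0_n$ is bounded by $C^{n+1}p_t$. For $n\ge1$, \eqref{sm} bounds its $C^\theta(\T^2)$ norm by $C^{n+1}(\Delta_0\Delta_n)^{-j}$. By interpolation, its $C^{\theta/(4j)}$ norm is at most $C^{n+1}(\Delta_0\Delta_n)^{-1/4}$. The integral of $(\Delta_0\Delta_n)^{-1/2}$ over the simplex is at most $C^n/(n-1)!$. Summing over $n$, we see that $K$ is H\"older continuous with values in every $L^p(\Omega)$. By Kolmogorov's criterion, $\|K\|_{C^{\theta'}}$ has bounded moments for some $\theta'>0$.

For probability densities $g_1,g_2$ on $\T$, Jensen's inequality in \eqref{FK} gives $\int g_1T_{0,t}g_2\ge ce^{\mathcal N}$, where $\mathcal N$ is a centered Gaussian variable of variance at most $2\|H\|_\infty^2$. Let $g_1,g_2$ concentrate at points. By Fatou's lemma, $\sup_{y,y'}\E K(y,y')^{-p}\le C_p$. A net of mesh $\lambda^{2/\theta'}$ in $\T^2$ now gives, for $0<\lambda<1$ and every $p$,
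\[\mathbb P(\min K<\lambda)\le\mathbb P\big(\|K\|_{C^{\theta'}}>1/\lambda\big)+C_p\lambda^{p-4d/\theta'}.\]
So $1/\min K$ has bounded moments.

\emph{Part (b).} By \eqref{exp} and the Neumann series, outside a sector the resolvent $(z-L_{\e\xi}-F)^{-1}$ has an expansion of size $C/|z|$ as an operator on $L^2$, and of size $C$ from $L^2$ to $H^\alpha$. By contour integration, $G_{\e\xi}(\Delta)$ has expansions of size $C$ and $C/\Delta$ in these two norms, for $\Delta\le2$.

For an integer $l>d/(2\alpha)$, the embedding $H^\alpha\subset L^2$ belongs to the Schatten class of order $2l$. Writing $G_k(\Delta)=G_k(\Delta/l)^l$, we get an expansion of size $C\Delta^{-l}$ in $\mathrm{HS}$. One of the gaps in $I_n^{\e\xi}$ is at least $1/(n+1)$. Use the $\mathrm{HS}$ expansion for that factor and the operator norm for the others. Then $I^{\e\xi}_n$ has an $\mathrm{HS}$ expansion of size $C^{n+1}(n+1)^l$. The simplex has volume at most $2^n/n!$, so the series converges in every $L^p(\Omega;\mathrm{HS})$.

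Each term is continuous in $(H,F)$, and the convergence is uniform. The reality of the coefficients and their dependence on $\xi$ are inherited from \eqref{exp}. \qed

\section*{Appendix C: Proof of Lemma \ref{l7}}

Let $y(t)=\E Y_{0,t}$ and $s_p(t)=\|Y_{0,t}-y(t)\|_p$. Since $|y(t+u)-y(t)-y(u)|\le A$, the limit of $2^{-n}y(2^nt)$ exists and lies within $A$ of $y(t)$. It is additive and locally bounded in $t$, so it equals $\bar yt$ for some $\bar y$.

By independence,
\[\big|s_2(t+u)-\sqrt{s_2(t)^2+s_2(u)^2}\big|\le A .\]
Hence $2^{-n/2}s_2(2^nt)$ has a limit within $CA$ of $s_2(t)$. Its square is additive and nonnegative, so it equals $\varsigma^2t$. This proves the first claim.

For independent centered copies $U,U'$ we have $\E(U+U')^4=2\E U^4+6(\E U^2)^2$. Thus $s_4(2t)\le2^{1/4}s_4(t)+C_A\sqrt t$, and by iteration $s_4(t)\le C_A\sqrt t$. Split $[0,t]$ into $n=\lfloor t^{1/4}\rfloor$ equal intervals. Then $Y_{0,t}$ differs from a sum of $n$ independent copies of $Y_{0,t/n}$ by at most $nA=o(\sqrt t)$ in $L^4$. After centering and division by $\sqrt t$, the variances of these copies add up to $\varsigma_*^2+o(1)$, and their fourth moments add up to $O(1/n)$. Lyapunov's central limit theorem completes the proof. \qed

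\end{document}
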